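# A SHORT PROOF OF RATE OPTIMALITY IN ABSTRACT INVERSE ESTIMATION, WITH APPLICATION TO DECONVOLUTION ON COMPACT ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Rooij and Ruymgaart (2001) showed that spectral cut-off attains the minimax rate over a spectral hyperrectangle in an abstract inverse estimation model. They assume a variance bound for an unbiased estimator of the preconditioned output, a Fisher information bound on regularly spaced level sets of the envelope of the hyperrectangle, and a monotone relation between this envelope and the spectrum. We give a short, self-contained proof under these assumptions, with explicit constants for every sample size. The van Trees inequality is not used. The error bound of the estimator itself supplies the side lengths of an Assouad cube, and expanding two squares then gives a lower bound that is a multiple of the upper bound. Under regularity conditions, the argument is applied to density and regression deconvolution on compact metrizable Abelian groups.

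*Key words and phrases:* Inverse estimation, spectral cut-off, minimax rate, Hellinger affinity, hyperrectangle, deconvolution.

## 1. Introduction and preliminaries

This paper concerns the abstract inverse estimation model of van Rooij and Ruymgaart (2001), cited below as RR. Its purpose is to simplify the proof of their main result, Theorem 2.3 on rate optimality.

Let $K:\mathbb H\to\mathbb L$ be a known bounded injective linear operator between separable Hilbert spaces. An unknown input $\theta\in\Theta\subset\mathbb H$ is to be estimated from i.i.d. observations $X_1,\dots,X_n$ whose law depends on the output $p=K\theta$. Preconditioning with the adjoint gives

$$q:=K^*p=R\theta,\qquad R:=K^*K. \tag{1.1}$$

In the two standard examples $K\theta=w\circledast\theta$ is convolution with a known real kernel $w\in L^1\cap L^2$ on a locally compact Abelian group $(\mathbb G,\oplus)$. Densities on $\mathbb G$ are taken with respect to Haar measure $\mu_{\mathbb G}$.

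*Example 1.1.* In indirect density estimation $w$ and $\theta$ are densities, and $X_j$ has density $p$. The function $q$ is estimated by the average of the $\hat q_j:=w(X_j\ominus\bullet)$.

*Example 1.2.* In indirect regression $X_j=(Y_j,Z_j)$ with $Y_j=p(Z_j)+E_j$. The design point $Z_j$ has known density $f_1$. The real error $E_j$ is independent of $Z_j$ and has Lebesgue density $f_2$, mean $0$ and variance $\sigma^2<\infty$. Here one averages the $\hat q_j:=\{Y_j/f_1(Z_j)\}\,w(Z_j\ominus\bullet)$.

By the spectral theorem (Halmos (1963)) there are a $\sigma$-finite measure space $(\mathbb S,\mathcal S,\nu)$, a unitary $U:\mathbb H\to L^2(\nu)$ and a bounded function $\rho>0$ such that $UR\theta=\rho\,U\theta$ for all $\theta$. Given an estimator $\hat q$ of $q$, the regularized-inverse (RI), or spectral cut-off, estimator is

$$\hat\theta_\alpha:=U^{-1}\Big(\frac1\rho\,\mathbf 1_{\{\rho\ge\alpha\}}\,U\hat q\Big),\qquad \alpha>0. \tag{1.2}$$

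Under assumptions recalled in Section 2, RR find $\alpha=\alpha(n)$ for which the mean integrated square error (MISE) of $\hat\theta_\alpha$ tends to zero at the minimax rate over $\{\theta:|U\theta|\le\ell\}$. They identify this rate as that of

$$J_n(A,B):=\int\frac{\ell^2}{A+Bn\rho\ell^2}\,d\nu,\qquad A,B>0. \tag{1.3}$$

Theirs is the only earlier proof known to us at this level of generality. It rests on the van Trees inequality (Gill and Levit (1995)) for models that are differentiable in quadratic mean. Establishing that inequality takes a smooth prior, differentiation of expectations, truncation and integration by parts; see Gassiat and Stoltz (2024). Coordinatewise application gives a lower bound in the form of a series, which RR quote from van Rooij and Ruymgaart (1996). They compare the series with (1.3), and then split (1.3) to compare it with bias and variance.

The present proof works throughout with the single function

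$$h_n:=\ell^2\wedge\frac1{n\rho}. \tag{1.4}$$

Up to a constant, $h_n$ bounds the error of the RI-estimator at each point of $\mathbb S$. We build inputs whose energy on each block of $\mathbb S$ is a small multiple of the integral of $h_n$ over that block. They belong to the model because $h_n\le\ell^2$, and their signs are hard to recover because $h_n\le1/(n\rho)$. The block energies add up to the required integral, so no series has to be estimated. The lower bound uses a finite average, the inequalities of Bernoulli and Bessel, and the nonnegativity of two squares.

Several ingredients are due to others. Averaging over a cube of signs goes back to Assouad (1983), and the use of the affinity of product measures to Le Cam (1973); see Tsybakov (2009). The discrete analogue of $\int h_n\,d\nu$ is the risk of the best truncation estimator over a Gaussian hyperrectangle in Donoho *et al.* (1990), whose argument Ding and Mathé (2017) adapt to compact operators in white noise. Closest in method are the applications of Assouad's cube to ellipsoids in particular inverse problems by Cardot and Johannes (2010), Chen and Reiss (2011), and Johannes and Schwarz (2013). It is known from this line of work that a pair of quadratic risks can be compared with the affinity by the Cauchy–Schwarz inequality, without tests or total variation. Inequality (2.12) below is a pointwise form of that step. Our contribution is to reduce the abstract theorem, with arbitrary spectrum and non-Gaussian data, to this step by the choice (2.9).

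Section 2 contains the whole proof. Section 3 treats the two convolution models on compact groups, and Section 4 gives examples. Sharp constants and data-driven choice of $\alpha$ are not considered.

## 2. Rate optimality for the abstract estimators

Fix a nonnegative $\ell\in L^2(\nu)$, and suppose that

$$\Theta_0:=\{\theta\in\mathbb H:|U\theta|\le\ell\}\subset\Theta. \tag{2.1}$$

Let $\hat q=n^{-1}\sum_{j=1}^n\hat q_j$, where the $\hat q_j$ are i.i.d. in $\mathbb H$ and $\hat q_j$ is a function of $X_j$. As in RR, assume that for all $\theta\in\Theta_0$

$$\boldsymbol E\|\hat q_j\|^2<\infty,\qquad \boldsymbol E\hat q_j=q, \tag{2.2}$$

and, for one constant $C<\infty$,

$$\operatorname{Var}(U\hat q)(s)\le\frac Cn\,\rho(s),\qquad s\in\mathbb S. \tag{2.3}$$

We write

$$H_n:=\int h_n\,d\nu,\qquad \mathcal M_n:=\inf_T\sup_{\theta\in\Theta_0}\boldsymbol E\|T-\theta\|^2,$$

where $T$ runs through all $\mathbb H$-valued estimators. The upper bound is the usual bias–variance computation, as in RR.

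THEOREM 2.1. *Under* (2.1)–(2.3), *for every $\theta\in\Theta_0$ and $\alpha>0$,*

$$\boldsymbol E|U\hat\theta_\alpha-U\theta|^2\le\frac{C}{n\rho}\mathbf 1_{\{\rho\ge\alpha\}}+\ell^2\,\mathbf 1_{\{\rho<\alpha\}}\qquad\nu\text{-a.e.} \tag{2.4}$$

PROOF. Where $\rho\ge\alpha$, the variable $U\hat\theta_\alpha=U\hat q/\rho$ has mean $U\theta$ and variance at most $C/(n\rho)$. Elsewhere $U\hat\theta_\alpha=0$ and $|U\theta|\le\ell$. $\square$

For the lower bound, let $S_1,S_2,\dots$ be finitely or countably many disjoint measurable sets, called blocks. Suppose there are numbers $\ell_k>0$ and constants $a,\bar\nu\in(0,\infty)$ with

$$a\ell\le\ell_k\le\ell\ \text{ on } S_k,\qquad 0<\nu_k:=\nu(S_k)\le\bar\nu. \tag{2.5}$$

The vectors $e_k:=U^{-1}(\nu_k^{-1/2}\mathbf 1_{S_k})$ are orthonormal. Let $I_0$ be the set of real sequences $t$ with $t_k^2\le\ell_k^2\nu_k$ for all $k$. By (2.5), $\theta_t:=\sum_kt_ke_k$ belongs to $\Theta_0$ for each $t\in I_0$. Under the input $\theta_t$, let $X_j$ have density $f_t$ with respect to a $\sigma$-finite measure $\mu$, and write $\boldsymbol E_t$ for expectation. Whenever $t,t'\in I_0$ differ only in coordinate $k$, we require

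$$\big\|\sqrt{f_t}-\sqrt{f_{t'}}\big\|_{L^2(\mu)}^2\le\rho_k(t_k-t_k')^2, \tag{2.6}$$

where, for some constant $b>0$, the numbers $\rho_k$ satisfy

$$b\rho_k\le\rho\ \text{ on } S_k. \tag{2.7}$$

We shall see that the assumptions of RR imply these conditions.

THEOREM 2.2. *Assume* (2.1) *and* (2.5)–(2.7), *and put $c:=a^2\wedge\{b/(8\bar\nu)\}$. Then for every $n\ge1$*

$$\mathcal M_n\ge\frac c2\int_{\bigcup_{k\ge1} S_k}h_n\,d\nu. \tag{2.8}$$

PROOF. Define $\delta_k>0$ by

$$\delta_k^2:=c\int_{S_k}h_n\,d\nu. \tag{2.9}$$

The bounds $h_n\le\ell^2$ and $h_n\le1/(n\rho)$ give, respectively,

$$\delta_k^2\le\ell_k^2\nu_k,\qquad n\rho_k\delta_k^2\le\tfrac18. \tag{2.10}$$

Hence $I_0$ contains the set $V$ of the $2^N$ points $(\pm\delta_1,\dots,\pm\delta_N,0,0,\dots)$. Take any estimator $T$ and put $\tau_k:=\operatorname{Re}\langle T,e_k\rangle$.

Fix $k\le N$. Split $V$ into pairs $t,t'$ that differ only in coordinate $k$, with $t_k=\delta_k=-t'_k$. For one such pair, let $u$ and $v$ be the square roots of the densities of the whole sample under $t$ and $t'$. Independence, Bernoulli's inequality, (2.6) and (2.10) yield

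$$\int uv\,d\mu^n=\Big(1-\tfrac12\big\|\sqrt{f_t}-\sqrt{f_{t'}}\big\|^2\Big)^n\ge1-2n\rho_k\delta_k^2\ge\tfrac34. \tag{2.11}$$

Expanding $\{(\tau_k-\delta_k)u+\delta_kv\}^2+\{(\tau_k+\delta_k)v-\delta_ku\}^2\ge0$ gives

$$(\tau_k-\delta_k)^2u^2+(\tau_k+\delta_k)^2v^2\ge\delta_k^2\,(4uv-u^2-v^2). \tag{2.12}$$

Since $u^2$ and $v^2$ integrate to $1$, it follows from (2.11) that

$$\boldsymbol E_t(\tau_k-t_k)^2+\boldsymbol E_{t'}(\tau_k-t_k')^2\ge\delta_k^2 .$$

There are $2^{N-1}$ pairs for each $k$, so by Bessel's inequality

$$\max_{t\in V}\boldsymbol E_t\|T-\theta_t\|^2\ge\sum_{k=1}^N2^{-N}\sum_{t\in V}\boldsymbol E_t(\tau_k-t_k)^2\ge\frac12\sum_{k=1}^N\delta_k^2 .$$

As $N$ exhausts the blocks, the right side increases to that of (2.8). $\square$

We now turn to the setting of RR. There the blocks are level sets of a bounded $\ell$. For numbers $\ell_0>\ell_1>\cdots\downarrow0$ with $\ell_0\ge\operatorname{ess\,sup}\ell$, it is assumed that

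$$S_k=\{\ell_k\le\ell<\ell_{k-1}\},\qquad \ell_k\ge a\ell_{k-1},\qquad 0<\nu_k\le\bar\nu,\qquad k\in\mathbb N. \tag{2.13}$$

(RR also require $\inf_k\nu_k>0$, which we do not need.) The map $t\mapsto\sqrt{f_t}$ is assumed strongly differentiable in $L^2(\mu)$ in each coordinate, with

$$\sup_{t\in I_0}\big\|\partial\sqrt{f_t}/\partial t_k\big\|^2\le\rho_k. \tag{2.14}$$

Finally, for a continuous, strictly increasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$,

$$\ell=\Psi(\rho). \tag{2.15}$$

The function $\alpha\mapsto\alpha\Psi^2(\alpha)$ increases continuously from $0$ to $\infty$. We let $\alpha(n)$ be the unique solution of $n\alpha\Psi^2(\alpha)=1$.

The blocks in (2.13) miss the top level $S_0:=\{\ell=\ell_0\}$, which has finite measure because $\ell\in L^2(\nu)$. To account for it, put $\kappa:=1+\nu(S_0)/(a^2\nu_1)$. The following is Theorem 2.3 of RR with explicit constants.

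THEOREM 2.3. *Assume* (2.1)–(2.3), (2.7) *and* (2.13)–(2.15). *Then for every $n\ge1$*

$$\frac{c}{2\kappa}H_n\le\mathcal M_n\le\sup_{\theta\in\Theta_0}\boldsymbol E\|\hat\theta_{\alpha(n)}-\theta\|^2\le(1\vee C)H_n. \tag{2.16}$$

*Moreover $H_n\to0$ as $n\to\infty$, and for all $A,B>0$*

$$(A\wedge B)J_n(A,B)\le H_n\le(A+B)J_n(A,B). \tag{2.17}$$

*Thus the maximal MISE of $\hat\theta_{\alpha(n)}$ tends to zero at the minimax rate, which is the rate of* (1.3).

PROOF. By (2.15), $\rho\ge\alpha(n)$ holds exactly where $1/(n\rho)\le\ell^2$. So (2.4) gives

$$\boldsymbol E|U\hat\theta_{\alpha(n)}-U\theta|^2\le(1\vee C)h_n, \tag{2.18}$$

which integrates to the upper bound in (2.16).

Condition (2.13) implies (2.5), and (2.14) implies (2.6) by the mean value inequality. Hence (2.8) holds. The sets $S_0,S_1,\dots$ cover $\{\ell>0\}$ up to a null set, so only $S_0$ remains. For $s\in S_0$ and $s'\in S_1$ we have $\ell(s')<\ell(s)\le\ell(s')/a$. Then $\rho(s')<\rho(s)$ by (2.15), and so $h_n(s)\le a^{-2}h_n(s')$. Integrating over $S_0\times S_1$ gives $\int_{S_0}h_n\,d\nu\le(\kappa-1)\int_{S_1}h_n\,d\nu$, and the lower bound in (2.16) follows.

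Finally, $h_n=\ell^2/(1\vee n\rho\ell^2)$. Dominated convergence gives $H_n\to0$, and (2.17) follows from $(A\wedge B)(1\vee x)\le A+Bx\le(A+B)(1\vee x)$ for $x\ge0$. $\square$

*Remark 2.1.* Taking $A=B=2\kappa/c$ gives $\mathcal M_n\ge J_n(A,B)$, the form of the lower bound in Theorem 2.2 of RR. Their proof tacitly takes $\nu(S_0)=0$, and in that case our lower bound does not use (2.15) either. If $\nu(S_0)>0$ and (2.15) is dropped, this intermediate bound can fail (Example 4.2). The main theorem is unaffected.

*Remark 2.2.* The bound (2.18) needs only (2.15), together with $|U\theta|\le\ell$, (2.2) and (2.3) at the input considered. Theorem 2.2 holds for any class of inputs containing a translate $\{\theta_*+\theta_t:t\in I_0\}$, with $f_t$ the density under $\theta_*+\theta_t$. To see this, replace $T$ by $T-\theta_*$ in its proof.

## 3. Application to convolution on compact groups

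Let $\mathbb G$ be a compact metrizable Abelian group with $\mu_{\mathbb G}(\mathbb G)=1$. Its character group $\Gamma$ is countable, and we give it counting measure $\nu$. The Fourier transform $\tilde\theta(\gamma)=\int\theta\gamma\,d\mu_{\mathbb G}$ is unitary onto $L^2(\nu)$ and turns convolution into multiplication (Rudin (1962)). We take it as $U$, so that $\rho=|\tilde w|^2$, and assume

$$\tilde w\ne0\ \text{ on }\Gamma,\qquad \ell=\Psi(\rho)\in L^2(\nu),\quad\Psi\text{ as in (2.15)}. \tag{3.1}$$

Theorem 2.2 allows us to use the sets $S_k=\{\gamma_k,\bar\gamma_k\}$ of conjugate characters as blocks, with $\bar\nu=2$. Since $w$ is real, $\rho$ and $\ell$ are constant on each block. Each $e_k$ is real, with $|e_k|\le\sqrt{\nu_k}$ and $\|w\circledast e_k\|^2=\rho(\gamma_k)$. No condition on level sets is then needed.

THEOREM 3.1. *In Example* 1.1 *on such a group, assume* (3.1), $\Psi(1)\ge1$ *and $L:=\sum_\gamma\ell(\gamma)<\infty$. Over the densities with $|\tilde\theta|\le\ell$, the minimax risk and the maximal MISE of $\hat\theta_{\alpha(n)}$ both lie between $cH_n'/2$ and $H_n'$, where*

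$$H_n':=\sum_{\gamma\ne1}h_n(\gamma),\qquad c=\frac1{4L^2}\wedge\frac18 .$$

PROOF. We have $\|\hat q_j\|=\|w\|$ and $(U\hat q_j)(\gamma)=\overline{\tilde w(\gamma)}\,\gamma(X_j)$. The latter has mean $\rho(\gamma)\tilde\theta(\gamma)$ and squared modulus $\rho(\gamma)$. So (2.18) holds with $C=1$. At the trivial character the error vanishes, because $\alpha(n)\le1=\rho(1)$ and $(U\hat q)(1)=1$. This proves the upper bound.

For the lower bound use all blocks except $\{1\}$, with $a=1/(2L)$, $\ell_k=a\ell(\gamma_k)$ and $\theta_*=1$. For $t\in I_0$ we have $|\theta_t|\le\sum_k\ell_k\nu_k\le\frac12$ and $\int\theta_t\,d\mu_{\mathbb G}=0$. Hence $1+\theta_t$ is a density in the class, and $f_t=w\circledast(1+\theta_t)\ge\frac12$. It follows that $\|\sqrt{f_t}-\sqrt{f_{t'}}\|^2\le\frac12\|f_t-f_{t'}\|^2$. Thus (2.6) and (2.7) hold with $\rho_k=\rho(\gamma_k)/2$ and $b=2$. Apply Remark 2.2. $\square$

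For regression we impose the design and error conditions of RR. The density $f_2$ is absolutely continuous, and

$$0<m\le f_1\le M<\infty,\qquad \mathcal I_2:=\int (f_2')^2/f_2<\infty. \tag{3.2}$$

The lower bound on $f_1$ already forces finite Haar measure, and hence compactness of $\mathbb G$.

THEOREM 3.2. *In Example* 1.2 *on such a group, assume* (3.1) *and* (3.2). *Over the real inputs with $|\tilde\theta|\le\ell$, the minimax risk and the maximal MISE of $\hat\theta_{\alpha(n)}$ both lie between $cH_n/2$ and $(1\vee C)H_n$, where*

$$c=1\wedge\frac1{4M\mathcal I_2},\qquad C=\frac1m\Big(\sigma^2+\sum_\gamma\rho(\gamma)\ell^2(\gamma)\Big).$$

PROOF. Put $W_j:=Y_j/f_1(Z_j)$, so that $\boldsymbol EW_j^2=\int(p^2+\sigma^2)/f_1\,d\mu_{\mathbb G}\le C$. The variable $(U\hat q_j)(\gamma)=\overline{\tilde w(\gamma)}\,W_j\gamma(Z_j)$ has mean $\rho(\gamma)\tilde\theta(\gamma)$ and second absolute moment at most $C\rho(\gamma)$. This gives (2.2) and (2.3), and hence the upper bound.

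For $\varepsilon>0$ the derivative of $\sqrt{f_2+\varepsilon}$ has squared $L^2$-norm at most $\mathcal I_2/4$. Minkowski's inequality, followed by Fatou's lemma as $\varepsilon\downarrow0$, gives $\|\sqrt{f_2(\bullet-x)}-\sqrt{f_2}\|^2\le\mathcal I_2x^2/4$. Since $f_t(y,z)=f_2(y-(w\circledast\theta_t)(z))f_1(z)$, we obtain

$$\big\|\sqrt{f_t}-\sqrt{f_{t'}}\big\|^2\le\tfrac14M\mathcal I_2\,\|w\circledast(\theta_t-\theta_{t'})\|^2 .$$

So (2.6) and (2.7) hold with $\rho_k=M\mathcal I_2\rho(\gamma_k)/4$ and $b=4/(M\mathcal I_2)$. Apply Remark 2.2 to all blocks, with $a=1$, $\ell_k=\ell(\gamma_k)$ and $\theta_*=0$. $\square$

## 4. Two examples

The first example computes a rate on the torus. The second shows why the top level $S_0$ needed separate treatment in Theorem 2.3.

*Example 4.1.* Let $\mathbb G=\mathbb T^d$, so that $\Gamma=\mathbb Z^d$, and suppose $|\tilde w(j)|\asymp(1+|j|)^{-\beta}$ with $\beta>d/2$. Take $\Psi(x)=x^{\eta/(2\beta)}$, which gives $\ell(j)\asymp(1+|j|)^{-\eta}$. Theorem 3.1 applies to the density model if $\eta>d$. Theorem 3.2 applies to the regression model if $\eta>d/2$ and (3.2) holds. The two terms in (1.4) are comparable at $|j|\asymp n^{1/(2\beta+2\eta)}$. Summing on either side of this radius gives, in both models, the minimax rate

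$$n^{-(2\eta-d)/(2\beta+2\eta)}. \tag{4.1}$$

If $d\ge2$ and $|\tilde w|$ is radial, (2.13) cannot hold, because the number of lattice points on a sphere about the origin is unbounded. The free choice of blocks in Theorem 2.2 covers this case.

*Example 4.2.* Let $\mathbb S=(0,1)\cup\mathbb N$, with Lebesgue measure on $(0,1)$ and counting measure on $\mathbb N$. Let $K$ be multiplication by $\sqrt\rho$ on real $L^2(\nu)$, where

$$\rho(s)=s^2,\quad\ell(s)=1\quad(0<s<1),\qquad\qquad\rho(k)=1,\quad\ell(k)=2^{-k}\quad(k\in\mathbb N).$$

One observation consists of the restriction of $\theta$ to $(0,1)$, without noise, together with independent $N(\theta(k),1)$ variables for $k\in\mathbb N$. With $\ell_k=2^{-k}$ for $k\ge0$, we have $S_0=(0,1)$ and $S_k=\{k\}$. Conditions (2.7), (2.13) and (2.14) hold with $\rho_k=1/4$, but (2.15) does not.

Estimate $\theta(k)$ by its sample mean for $k\le\log_2n$ and by $0$ otherwise. This shows that $\mathcal M_n=\mathcal O(n^{-1}\log n)$. On the other hand, the interval $(0,n^{-1/2})$ alone contributes at least $n^{-1/2}/(A+B)$ to $J_n(A,B)$. Hence no constants $A,B$ give $\mathcal M_n\ge J_n(A,B)$ for all $n$.

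## References

Assouad, P. (1983). Deux remarques sur l'estimation, *C. R. Acad. Sci. Paris Sér. I Math.*, **296**, 1021–1024.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models, *J. Multivariate Anal.*, **101**, 395–408.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics, *Econometric Theory*, **27**, 497–521.

Ding, L. and Mathé, P. (2017). Minimax rates for statistical inverse problems under general source conditions, arXiv:1707.01706.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications, *Ann. Statist.*, **18**, 1416–1437.

Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam, arXiv:2402.06431.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59–79.

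Halmos, P. R. (1963). What does the spectral theorem say? *Amer. Math. Monthly*, **70**, 241–247.

Johannes, J. and Schwarz, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution, *Bernoulli*, **19**, 1576–1611.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1**, 38–53.

Rudin, W. (1962). *Fourier Analysis on Groups*, Interscience, New York.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

van Rooij, A. C. M. and Ruymgaart, F. H. (1996). Asymptotic minimax rates for abstract linear estimators, *J. Statist. Plann. Inference*, **53**, 389–402.

van Rooij, A. C. M. and Ruymgaart, F. H. (2001). Abstract inverse estimation with application to deconvolution on locally compact Abelian groups, *Ann. Inst. Statist. Math.*, **53**, 781–798.
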